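# Optimal Sampling with Low-Dimensional Maximum A-Posteriori Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponential rate of the number of maximum a-posteriori (MAP) computations needed to sample from a Gibbs distribution when only unary perturbations are allowed. For $n$ variables with $k$ states each, the worst-case number is $\rho_k^{\,n+o(n)}$ for an explicit constant $\rho_k$, with $\rho_2\approx1.1153$. The upper bound is attained by an unbiased sampler. The lower bound holds for every adaptive algorithm, even one that samples approximately. The same rate governs approximation of the partition function. By comparison, the perturb-max sampler of Hazan, Orabona, Sarwate, Maji and Jaakkola is shown to need about $(e/2)^n\approx1.359^n$ attempts on the worst binary models, even when its expectations are supplied exactly. A sharp concentration inequality for perturb-max values is also proved.

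## I. Introduction

For many models in vision and combinatorics, finding the best configuration is much easier than drawing a typical one. Graph cuts and matching algorithms, for example, solve MAP problems over exponentially large sets, and they continue to work when a separate term is added to the potential of each variable. Perturb-max methods [2], [3] try to turn such solvers into samplers by making these unary terms random.

Hazan, Orabona, Sarwate, Maji and Jaakkola [1, Theorem 3], following [4], constructed an unbiased sampler from expected perturb-max values. Its acceptance probability is determined by the gap between the log-partition function and a Gumbel upper bound. The sampler assumes exact expectations, and the size of the gap is examined experimentally. Balog et al. [5] extended it to Fréchet and Weibull bounds, again assuming exact expectations.

Other uses of optimization for counting give different guarantees. Barvinok and Samorodnitsky [6], [7] estimate the size of a set from random linear objectives, and show that logistic weights are optimal within a class of such estimators. Kuck, Sabharwal and Ermon [8] treat weighted sets with Rademacher perturbations. These estimates use polynomially many calls but can be off by exponential factors. For zero-one weights, the enumerate-or-sample method, developed in general form by Clinch et al. [9], is accurate with about $k^{n/2}$ calls. Hashing [10] needs only polynomially many calls, but its solver must accept parity constraints, which generally destroy the structure that made MAP inference tractable.

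In this work we find the optimal worst-case rate for unary perturbations. We give an unbiased sampler that needs no exact expectations and is exponentially cheaper in the worst case than the sampler of [1]. We also prove that no algorithm has a smaller rate. To our knowledge, neither bound was previously known. The results count calls to a black-box solver and are asymptotic. We make no claim about practical running time.

Section II fixes the model. Section III states the main theorem, analyzes the sampler of [1], and proves the lower bounds. Section IV constructs the optimal sampler. Section V sharpens the concentration bounds of [1] for perturb-max values.

## II. Sampling and MAP perturbations

We begin with notation, the operations available to an algorithm, and the fact from extreme value statistics on which both bounds rest.

### A. Models and partial assignments

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. Constants, including those in $O(\cdot)$, may depend on $k$. Logarithms are natural, and $n$ is sufficiently large wherever needed.

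A potential function $\theta:[k]^n\to[-\infty,\infty)$, not identically $-\infty$, defines weights, a partition function and a Gibbs distribution:
$$w(x)=e^{\theta(x)},\qquad Z=\sum_x w(x),\qquad p(x)=w(x)/Z .$$
For a partial assignment $u\in[k]^I$, where $I\subseteq[n]$, let $Z(u)$ be the total weight of its extensions. The coordinates outside $I$ are called *free*.

### B. MAP calls

A *product weight* on $I$ is a function $a(u)=a_0\prod_{i\in I}a_i(u_i)$ with nonnegative factors. A *MAP call* submits a product weight $a$ on $[n]$. It receives $\max_x w(x)a(x)$ and the lexicographically first maximizer.

This is MAP inference with the unary perturbations $\log a_i(x_i)$. Zero entries clamp variables, as is also done in [1]. Algorithms may be randomized and adaptive, and they access $\theta$ only through MAP calls. Their cost is the number of calls.

### C. Extreme value statistics

If $E$ is a standard exponential variable, then $V=1/E$ is standard Fréchet. It satisfies $\mathbb P(V\le t)=e^{-1/t}$ and $\mathbb EV^\lambda=\Gamma(1-\lambda)$ for $\lambda<1$. The variable $\gamma=\log V-\mathbb E\log V$ is Gumbel with zero mean.

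**Theorem 1 (Max-stability, classical).** *Let $q$ be a probability vector on a finite set, and let $E(y)$ be i.i.d. standard exponential variables. Let $\tau=\min_yE(y)/q(y)$, attained at $X$. Then $X\sim q$. Given $X=x$, the variables $\tau$ and $E'(y)=E(y)-q(y)\tau$, $y\ne x$, are i.i.d. standard exponential.*

*Proof.* On $\{X=x\}$, the change of variables from $E$ to $(\tau,E')$ gives the density $q(x)\exp(-\tau-\sum_{y\ne x}E'(y))$ on the positive orthant. ∎

In particular, $\max_yq(y)V(y)$ is standard Fréchet for i.i.d. standard Fréchet $V(y)$. Equivalently, $\max_y\{\vartheta(y)+\gamma(y)\}$ is distributed as $\log\sum_ye^{\vartheta(y)}+\gamma$.

## III. The cost of low-dimensional perturbations

Let $V(1),\dots,V(k)$ be i.i.d. standard Fréchet variables with average $\bar V$. Define
$$\kappa=\mathbb E\log\bar V-\mathbb E\log V(1),\qquad \rho(\lambda)=\frac{\mathbb E\bar V^\lambda}{\Gamma(1-\lambda)},\qquad \rho=\rho_k=\sup_{0\le\lambda<1}\rho(\lambda).$$
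For $0\le\lambda<1$, tilt the law of $V$ by the density $\bar V^\lambda/\mathbb E\bar V^\lambda$. Let $\mu_\lambda$ be the resulting law of the vector $A=V/\bar V$. The entries of $A$ sum to $k$, so by symmetry each has mean one.

The useful property of $\mu_\lambda$ is that one moment of the perturbed maximum is the same for all models on a single variable.

**Lemma 1.** *For every probability vector $q$ on $[k]$,*
$$\mathbb E_{\mu_\lambda}\Big[\big(\max_yq(y)A(y)\big)^\lambda\Big]=\frac1{\rho(\lambda)},\qquad \mathbb E_{\mu_0}\log\max_yq(y)A(y)=-\kappa. \tag{1}$$
*The supremum defining $\rho$ is attained in $(0,1)$, and $1<\rho<e^\kappa\le1+\log k$.*

*Proof.* Both identities follow because $\max_yq(y)V(y)$ is standard Fréchet.

Take independent $A\sim\mu_\lambda$ and $A'\sim\mu_0$, and put $Y=\max_yA(y)A'(y)/k$. Conditioning on $A'$ gives $\mathbb EY^\lambda=1/\rho(\lambda)$. Conditioning on $A$ gives $\mathbb E\log Y=-\kappa$. By Jensen's inequality, $\rho(\lambda)\le e^{\lambda\kappa}$.

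For $0<\lambda<1$, strict concavity and subadditivity of $t^\lambda$ give $1<\rho(\lambda)\le k^{1-\lambda}$. Since $\rho(\cdot)$ is continuous and $\rho(0)=1$, it has an interior maximum. Hence $1<\rho<e^\kappa$.

Finally, (1) with uniform $q$ gives $\kappa=\mathbb E\log\sum_jE_{(1)}/E_{(j)}$, where $E_{(j)}$ are the order statistics of $k$ standard exponentials. These can be written $E_{(j)}=\sum_{i\le j}e_i/(k-i+1)$ with i.i.d. exponential $e_i$. Thus
$$\mathbb E\big[E_{(1)}/E_{(j)}\big]\le\mathbb E\big[e_1/(e_1+\dots+e_j)\big]=1/j,$$
and Jensen's inequality gives $e^\kappa\le1+\log k$. ∎

For $k=2$, the sum $E(1)+E(2)$ is independent of the uniform variable $E(2)/(E(1)+E(2))$. It follows that $A(1)/2$ has the $\mathrm{Beta}(1-\lambda,1-\lambda)$ law under $\mu_\lambda$, and that
$$\kappa=1-\log2,\qquad \rho(\lambda)=2^{\lambda-1}\sqrt\pi\,\frac{\Gamma(2-\lambda)}{\Gamma(3/2-\lambda)} .$$
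Numerically, the maximum is $\rho_2\approx1.1153$, near $\lambda=0.6$.

**Theorem 2 (Optimal number of MAP calls).**

1. *There is an algorithm that, for every $\theta$, outputs a configuration with law exactly $p$. Its expected number of MAP calls is at most*
$$\rho^n\exp\!\big(O(n/(\log n)^{1/8})\big). \tag{2}$$
2. *For $0<\varepsilon\le1$, there is an algorithm that estimates $\log Z$ within $\varepsilon$ with probability at least $1-e^{-n^2}$. It makes at most $\varepsilon^{-2}$ times (2) calls.*
3. *Suppose an algorithm samples within total variation distance $1/2$ of $p$ for every $\theta$. Then it makes $\Omega(\rho^n/n^5)$ calls in expectation on some $\theta$. The same holds for an algorithm that estimates $\log Z$ within $1$ with probability at least $2/3$ for every $\theta$.*

Part 3 is proved in Section III-B, and parts 1 and 2 in Section IV.

### A. Ideal sampling in the worst case

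We first construct a model whose MAP value is large under every unary perturbation, although its partition function is small. Random sets play a related extremal role in [6].

**Lemma 2.** *There is $g:[k]^n\to(0,\infty)$ with $\sum_xg(x)\le n^4k^n$ such that*
$$\max_xg(x)a(x)\ge\sum_xa(x)\quad\text{for every product weight }a. \tag{3}$$

*Proof.* Put $g(x)=n^2V(x)$, with an independent standard Fréchet variable for each $x$. The probability that some $V(x)$ exceeds $4k^n$ is at most $1/4$. Also $\mathbb E\min(V,4k^n)\le1+\log(4k^n)$. By Markov's inequality, $\sum_xg(x)\le n^4k^n$ with probability at least $3/4-O(1/n)$.

It suffices to prove (3) when $a$ is a product of probability vectors. Round their entries down to multiples of $1/(2kn)$. The resulting weight $a'\le a$ has total mass at least $(1-1/(2n))^n\ge1/2$, so
$$\mathbb P\big(\max_xg(x)a'(x)<1\big)=\exp\Big(-n^2\sum_xa'(x)\Big)\le e^{-n^2/2}.$$
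There are at most $(2kn+1)^{kn}$ possible $a'$. A union bound completes the proof. ∎

Let $U=\mathbb E\max_x\{\theta(x)+\sum_i\gamma_i(x_i)\}$, with i.i.d. zero-mean Gumbel perturbations. Hazan and Jaakkola [3] proved that $\log Z\le U$. By [1, Theorem 3], one attempt of the sampler in [1] accepts with probability $Ze^{-U}$.

**Theorem 3.** *Every $\theta$ satisfies $U-\log Z\le\kappa n$. For $\theta=\log g$, we have $U-\log Z\ge\kappa n-4\log n$.*

*Proof.* Factoring $\frac1k\sum_ye^{\gamma_i(y)}$ out of each coordinate gives
$$U=\kappa n+\mathbb E\log\max_xw(x)A(x),$$
where $A(x)=\prod_iA_i(x_i)$ has i.i.d. $\mu_0$ factors. The last expectation is at most $\log\mathbb E\sum_xw(x)A(x)=\log Z$. If $w=g$, then (3) shows that the maximum is at least $k^n\ge Z/n^4$. ∎

The worst-case expected number of attempts of that sampler therefore lies between $e^{\kappa n}/n^4$ and $e^{\kappa n}$. Since $\rho<e^\kappa$, Theorem 2 is an exponential improvement for every $k$.

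### B. Lower bounds for all algorithms

We now hide a random product distribution beneath $g$. It carries almost all of the mass, but by (1) any given call is unlikely to detect it.

**Theorem 4.** *Let $0<\lambda<1$ and $t\ge0$, and let $Q$ be an algorithm's expected number of calls on the weights $g$.*

1. *If it estimates $\log Z$ within $t$ with probability at least $2/3$ for every $\theta$, then $Q\ge\rho(\lambda)^ne^{-2\lambda t}/(3n^5)$.*
2. *If it samples within total variation distance $1/2$ of $p$ for every $\theta$, then $Q\ge\rho(\lambda)^n/(3n^5)$ for all sufficiently large $n$, depending on $k$ and $\lambda$.*

*Proof.* Let $A(x)=\prod_iA_i(x_i)$ have i.i.d. $\mu_\lambda$ factors. For $K\ge1$, put $w_A=\max(g,KA)$. Its partition function is at least $Kk^n$.

Fix a call $a\not\equiv0$ and normalize it to a product distribution $q$. If $K\max_xq(x)A(x)<1$, then (3) gives
$$\max_xKA(x)a(x)<\max_xg(x)a(x).$$
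In that case $w_A$ and $g$ have the same maximum and the same maximizers. By Markov's inequality, independence and (1), the answers differ with probability at most
$$K^\lambda\,\mathbb E\big(\max_xq(x)A(x)\big)^\lambda=K^\lambda\rho(\lambda)^{-n}.$$
Run the algorithm on $g$ and on $w_A$ with the same internal randomness. Its calls on $g$ are independent of $A$, so
$$\mathbb P(\text{the two runs differ})\le QK^\lambda\rho(\lambda)^{-n}. \tag{4}$$

For part 1, take $K=e^{2t}n^5$. The two log-partition functions differ by more than $2t$. Both outputs are correct with probability at least $1/3$, and then the runs differ. Now apply (4).

For part 2, take $K=n^5$ and let $S_A=\{x:A(x)\ge n\}$. Since $\mathbb EA(x)=1$, the output on $g$ lies in $S_A$ with probability at most $1/n$. Outside $S_A$ we have $w_A\le g+K\sqrt{nA}$. The expected Gibbs mass of the complement of $S_A$, under the weights $w_A$, is therefore at most
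$$\frac1n+\sqrt n\,\Big(\mathbb E\sqrt{A_1(1)}\Big)^n=o(1).$$
Here we used that $A_1(1)$ is nonconstant with mean one. The output on $w_A$ thus lies in $S_A$ with probability at least $1/2-o(1)$. The runs differ with probability at least $1/3$, and (4) applies again. ∎

Taking the maximizing $\lambda$ proves part 3 of Theorem 2. Taking small $\lambda$ shows that the Gumbel bound has the best possible worst-case accuracy, to first order, among all algorithms with subexponentially many calls.

**Corollary 1.** *With $5n$ calls, one can estimate $\log Z$ within $\kappa n/2+1$ with probability at least $2/3$. For fixed $0<\varepsilon<\kappa/2$, achieving error $(\kappa/2-\varepsilon)n$ with that probability requires exponentially many calls.*

*Proof.* A perturb-max value has variance at most $\pi^2n/6$, by Theorem 5 below. By Chebyshev's inequality, an average of $5n$ such values is within $1$ of $U$ with probability at least $2/3$. Subtract $\kappa n/2$ and use $0\le U-\log Z\le\kappa n$.

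For the second claim, note that $\log\rho(\lambda)=\kappa\lambda+O(\lambda^2)$. The bound in Theorem 4 then has exponential rate $2\varepsilon\lambda-O(\lambda^2)$, which is positive for small $\lambda$. ∎

## IV. Sampling with tilted perturbations

The distributions $\mu_\lambda$ also yield the optimal algorithm. On a block of $b$ coordinates, about $\rho^b$ perturbations suffice to expose a typical assignment. That assignment serves as a seed for importance sampling on a second block. A recursion on blocks then estimates partition functions, and these estimates give an unbiased sampler.

### A. Exposing an assignment

For $b\ge2$, define a law $\mathcal M_b$ on product weights as follows. Choose $\lambda$ uniformly from the grid $\{j/b^2:0\le j\le b^2-b\}$. Then let $A(x)=\prod_{i=1}^bA_i(x_i)$ have i.i.d. $\mu_\lambda$ factors. Note that $\mathbb EA(x)=1$ for every $x$.

**Lemma 3.** *There is a constant $C_0$ such that, with $D_b=e^{C_0\sqrt b}$, every distribution $q$ on $[k]^b$ satisfies*
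$$\mathbb P_{A\sim\mathcal M_b}\Big(\max_xq(x)A(x)\ge\frac1{D_b}\Big)\ge\frac1{D_b\,\rho^b}.$$

*Proof.* We couple an assignment to the perturbation, tune $\lambda$ to that assignment, and then sum over assignments.

*Coupling.* Write $V_i(y)=1/E_i(y)$ and $A_i=V_i/\bar V_i$. Define $X$ one coordinate at a time by
$$X_i=\arg\min_y\frac{E_i(y)}{q(y\mid X_1,\dots,X_{i-1})}.$$
Fix $x$ with $q(x)\ge k^{-b}/2$, and write $q_i=q(\cdot\mid x_1,\dots,x_{i-1})$. Under the untilted law, Theorem 1 gives $\mathbb P(X=x)=q(x)$. Given $X=x$,
$$E_i(x_i)=q_i(x_i)\tau_i,\qquad E_i(y)=q_i(y)\tau_i+E_i'(y)\quad(y\ne x_i),$$
where all $\tau_i$ and $E_i'(y)$ are independent standard exponentials.

The variable $Y=q(x)A(x)$ has the two expressions
$$Y=\prod_i\frac1{\tau_i\bar V_i}=k^bq(x)\,e^{-\sum_i\xi_i},\qquad \xi_i=\log\Big(1+\sum_{y\ne x_i}\frac{E_i(x_i)}{E_i(y)}\Big). \tag{5}$$
Let $\mathbb P_\lambda$ be the law obtained by tilting each $V_i$ by $\bar V_i^\lambda$. Let $\mathbb Q_\lambda$ be the conditional law above with each $\tau_i$ changed to a $\mathrm{Gamma}(1-\lambda)$ variable. Its density relative to $\mathbb Q_0$ is $\prod_i\big(\tau_i^{-\lambda}/\Gamma(1-\lambda)\big)$. The first expression in (5) gives, for every event $\mathcal F$,
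$$\mathbb P_\lambda(X=x,\mathcal F)=q(x)\,\rho(\lambda)^{-b}\,\mathbb E_{\mathbb Q_\lambda}\big[Y^{-\lambda}\mathbf 1_{\mathcal F}\big]. \tag{6}$$

*Tuning.* Under $\mathbb Q_\lambda$, the $\xi_i$ are independent and satisfy
$$0\le\xi_i\le\log\Big(1+\tau_i\sum_{y\ne x_i}1/E_i'(y)\Big).$$
We have $\log(1+z)\le\min(\sqrt z,4z^{1/4})$ and $\mathbb E[E_i'(y)^{-1/2}]=\sqrt\pi$. Also $\mathbb E\sqrt{\tau_i}=\Gamma(3/2-\lambda)/\Gamma(1-\lambda)=O(1-\lambda)$. Hence, for a constant $C$,
$$\mathbb E_{\mathbb Q_\lambda}[\xi_i+\xi_i^2]\le C(1-\lambda). \tag{7}$$

Put $f(\lambda)=\mathbb E_{\mathbb Q_\lambda}\log Y$. By (5) and (7), $f(1-1/b)\ge-C-\log2$. Differentiating the Gamma density gives $f'(\lambda)=\sum_i\operatorname{Cov}(\xi_i,\log\tau_i)$. For $\lambda\le1-1/b$,
$$\operatorname{Var}(\log\tau_i)=\sum_{j\ge0}(j+1-\lambda)^{-2}\le b^2+2.$$
By Cauchy–Schwarz, $|f'|=O(b^2)$. Thus $f$ changes by $O(1)$ between consecutive grid points.

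Let $\lambda_x$ be the first grid point at which $f\ge-C-\log2$. Then either $\lambda_x=0$ or $|f(\lambda_x)|=O(1)$. By (7) and Chebyshev's inequality, the event $|\log Y-f(\lambda_x)|\le\sqrt{2Cb}$ has $\mathbb Q_{\lambda_x}$-probability at least $1/2$. In either case, both $Y$ and $Y^{-\lambda_x}$ are at least $e^{-C'\sqrt b}$ on this event, for a constant $C'$.

*Summing.* The mixture selects $\lambda_x$ with probability at least $b^{-2}$. By (6), under the mixture,
$$\mathbb P\big(X=x,\ q(x)A(x)\ge e^{-C'\sqrt b}\big)\ge\frac{q(x)\,e^{-C'\sqrt b}}{2b^2\rho^b}.$$
These events are disjoint for different $x$. The assignments with $q(x)\ge k^{-b}/2$ have total mass at least $1/2$. Summing over them and taking $C_0$ large proves the lemma. ∎

### B. Seeds for importance sampling

We use the parameters
$$L=\lfloor\sqrt{\log n}\rfloor,\qquad\delta=L^{-1/4},\qquad c_\ell=(L+1)^\ell\lceil\sqrt n\rceil,\qquad b_\ell=Lc_\ell,\qquad m_0=2c_L .$$
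Thus $c_{\ell+1}=c_\ell+b_\ell$ and $m_0=n^{1/2+o(1)}$. Let $J$ be a set of more than $m_0$ coordinates. For $0\le\ell<L$, a *split at scale $\ell$* consists of disjoint sets $S,B,T\subseteq J$ of sizes $c,b,b$, where $c=c_\ell$ and $b=b_\ell$.

Let $X$ have law $P$ on $[k]^J$. Consider assignments $s$ on $S$ and $v$ on $B$ with $P(s,v)>0$. Write $\pi_s$ for the law of $X_T$ given $s$, and $\beta_i$ for the law of $X_i$ given $(s,v)$. From probability vectors $\hat\beta_i$ approximating the $\beta_i$, form the proposal
$$\nu=\bigotimes_{i\in T}\nu_i,\qquad\nu_i(\cdot)=\frac{\hat\beta_i(\cdot)+\delta}{1+k\delta}. \tag{8}$$
Call $v$ a *good seed* for $s$ if
$$\mathrm{KL}(\pi_s\|\nu)\le33k\delta b+2\quad\text{whenever }\hat\beta_i\ge e^{-2/n}\beta_i\text{ for all }i\in T. \tag{9}$$
Call $s$ *regular* if $P(s)\ge k^{-c}/4$ and, given $s$, the assignment $X_B$ is a good seed with probability at least $1/2$.

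The next lemma uses the entropy argument behind the pinning lemma [11], [12]. Anari, Gao and Rubinstein [13] applied that argument to parallel sampling, together with a sequential coupling like the one in Lemma 3.

**Lemma 4.** *For every $P$ there is a scale $\ell<L$ with the following property. For at least half of the splits at that scale, the regular assignments $s$ have total probability at least $1/2$.*

*Proof.* Let $h_t$ be the average of the conditional entropy $H(X_i\mid X_R)$ over sets $R\subset J$ of size $t$ and coordinates $i\in J\setminus R$. This sequence is nonincreasing and lies in $[0,\log k]$. Hence some scale has
$$\Delta:=h_c-h_{c+b}\le(\log k)/L=\delta^4\log k.$$

Let $\alpha_i$, $i\in T$, be the marginals of $\pi_s$, and put
$$d(s,v)=\mathrm{KL}\Big(\pi_s\,\Big\|\,\bigotimes_{i\in T}\alpha_i\Big)+\frac1\delta\sum_{i\in T}\|\alpha_i-\beta_i\|_1 .$$
Average over a uniform split and over $(s,v)\sim P$. The first term has mean $bh_c-\sum_{t=c}^{c+b-1}h_t\le b\Delta$. For uniform $i\in T$, we have $\mathbb E\,\mathrm{KL}(\beta_i\|\alpha_i)=\Delta$. Pinsker's and Jensen's inequalities give
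$$\mathbb Ed\le b\Delta+b\sqrt{2\Delta}/\delta\le2k\delta b.$$

If $\hat\beta_i\ge e^{-2/n}\beta_i$, then $\nu_i\ge e^{-2/n-k\delta}(\beta_i+\delta)$. For $\alpha,\beta\in[0,1]$, the inequality $\log z\le z-1$ gives $\alpha\log\frac{\alpha}{\beta+\delta}\le|\alpha-\beta|/\delta$. Therefore
$$\mathrm{KL}(\pi_s\|\nu)=\mathrm{KL}\Big(\pi_s\,\Big\|\,\bigotimes_i\alpha_i\Big)+\sum_i\mathrm{KL}(\alpha_i\|\nu_i)\le d(s,v)+k\delta b+2 .$$
So $v$ is good whenever $d(s,v)\le32k\delta b$.

Now apply Markov's inequality three times. A seed is bad with probability at most $1/16$. The assignments $s$ whose conditional probability of a bad seed exceeds $1/2$ then have expected mass at most $1/8$. For at least half of the splits, their mass is at most $1/4$. Finally, the assignments with $P(s)<k^{-c}/4$ have mass at most $1/4$. ∎

### C. Listing and counting

The recursion is organized around a listing problem. For a product weight $a$ on $I$, let
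$$W=\sum_{u\in[k]^I}a(u)Z(u).$$
This quantity is not known to the algorithm. A list $\mathcal L\subseteq[k]^I$ is *valid* if
$$\{u:a(u)Z(u)\ge1\}\subseteq\mathcal L\subseteq\{u:a(u)Z(u)\ge1/128\}.$$
A valid list has at most $128W$ elements.

For $Q\ge1$, say that *listing costs $Q$ at level $m$* if there is a procedure $\mathrm{List}(I,a)$ with the following guarantee. Whenever $n-|I|\le m$, with probability at least $1-e^{-n^2}$ it returns a valid list after at most $Q(1+W)$ MAP calls. We call this event *success*.

Listing gives constant-factor estimates of partition functions. As observed by Sinclair and Jerrum [15], self-reducibility makes such estimates accurate at polynomial cost. The Appendix proves the form we need.

**Lemma 5.** *Suppose listing costs $Q$ at level $m$, and let $0<\varepsilon\le1$. There is a procedure $\mathrm{Count}(u)$, for assignments with at most $m$ free coordinates, that always makes $O(n^5\varepsilon^{-2}Q)$ calls. With probability at least $1-e^{-n^2}$, it returns a value in $[e^{-\varepsilon}Z(u),e^\varepsilon Z(u)]$.*

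Unless stated otherwise, Count is run with $\varepsilon=1/n$. Algorithm 1 reduces listing to listing and counting with fewer free coordinates.

---

**Algorithm 1: One attempt at $\mathrm{List}(I,a)$, with $m=n-|I|>m_0$**

For each $\ell=0,\dots,L-1$, set $c=c_\ell$ and $b=b_\ell$, and perform $n^2$ independent rounds of these steps.

1. Draw a uniform split $(S,B,T)$ of the free coordinates at scale $\ell$.
2. Draw $N=\lceil n^2D_b\rho^b\rceil$ independent weights $A^{(j)}\sim\mathcal M_b$ on $B$. For each, call $\mathrm{List}(I\cup S\cup B,a^{(j)})$, where
$$a^{(j)}(u,s,v)=8k^cD_b\,a(u)A^{(j)}(v).$$
3. For each returned triple $(u,s,v)$:
   - For every $i\in T$, apply Count to the $k$ extensions of $(u,s,v)$ to coordinate $i$. Normalize the results to get $\hat\beta_i$, using the uniform vector if all are zero. Form $\nu$ by (8).
   - Draw $2n^2+1$ independent batches of $R=\lceil64e^{68k\delta b}\rceil$ samples $y\sim\nu$. In each batch, average $\mathrm{Count}(u,s,y)/\nu(y)$. The coordinates in $B$ are free in these calls.
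   - Let $\tilde Z(u,s,v)$ be the median of the batch averages.
4. Set $\tilde Z(u)=\sum_s\max_v\tilde Z(u,s,v)$, using only returned triples. Add $u$ to the output if $a(u)\tilde Z(u)\ge1/16$.

---

**Lemma 6.** *There is a constant $C_2$ such that, for every $m\le n$, listing at level $m$ costs*
$$Q_m=2kn\,k^{2m_0}\big(\rho e^{C_2\delta}\big)^m .$$

*Proof.* We use induction on $m$.

*Base case.* Let $m\le m_0$. Enumerate all $x$ with $a(x_I)w(x)\ge k^{-m_0}$ by depth-first search, testing each prefix with one clamped MAP call. There are at most $k^{m_0}W$ such $x$, so this takes at most $1+kn\,k^{m_0}W$ calls. Every $u$ with $a(u)Z(u)\ge1$ has such an extension. For each $u$ found, compute $Z(u)$ exactly with at most $k^{m_0}$ calls, and keep it if $a(u)Z(u)\ge1$. The total cost is at most $Q_0(1+W)$.

Now let $m>m_0$ and run Algorithm 1. All its subproblems at scale $\ell$ have at most $m-b$ free coordinates. There are at most $e^{O(n)}$ calls to List and Count, and each fails with conditional probability at most $e^{-n^2}$. Thus all succeed with probability $1-o(1)$.

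*Accuracy of the medians.* Fix $(u,s)$ with $Z(u,s)>0$, and condition on $\nu$. Take $P$ to be the Gibbs law of the free coordinates given $u$. First replace Count by exact values in the batch averages. Each summand is then
$$Z(u,s,y)/\nu(y)=Z(u,s)\,\pi_s(y)/\nu(y),$$
which has mean $Z(u,s)$. A batch average exceeds $4Z(u,s)$ with probability at most $1/4$.

For the lower bound we truncate the likelihood ratio, as in [14]. Suppose $\mathrm{KL}(\pi_s\|\nu)\le33k\delta b+2$. The negative part of $\log(\pi_s/\nu)$ has $\pi_s$-mean at most $1$, so its positive part has mean at most $34k\delta b$. Hence $G=\{\pi_s/\nu\le e^{68k\delta b}\}$ satisfies $\pi_s(G)\ge1/2$. A batch average of $\mathbf 1_G\,\pi_s/\nu$ has mean at least $1/2$ and variance at most $1/64$. The original batch average is therefore below $Z(u,s)/4$ with probability at most $1/4$.

By Hoeffding's inequality, the median violates each applicable bound with probability at most $e^{-n^2/4}$. Successful calls to Count change the median by a factor of at most $2$. A union bound shows that, with probability $1-o(1)$, every returned triple satisfies
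$$\tilde Z(u,s,v)\le8Z(u,s),\qquad\text{and}\qquad\tilde Z(u,s,v)\ge Z(u,s)/8\ \text{ if }v\text{ is a good seed}. \tag{10}$$

*Validity.* The first inequality in (10) gives $\tilde Z(u)\le8Z(u)$. Every output $u$ thus has $a(u)Z(u)\ge1/128$.

Conversely, fix $u$ with $a(u)Z(u)\ge1$. By Lemma 4, except with probability $2^{-n^2}$, some round has a split whose regular assignments carry mass at least $1/2$. Consider the first such round and a regular $s$. Let $q$ be the law of $X_B$ given $s$, conditioned on being a good seed. Then $q\le2P(\cdot\mid s)$.

By Lemma 3, except with probability $e^{-n^2}$, there are an index $j$ and a good seed $v$ with $q(v)A^{(j)}(v)\ge1/D_b$. For these,
$$a^{(j)}(u,s,v)Z(u,s,v)=8k^cD_b\cdot a(u)Z(u)\cdot P(s)\cdot P(v\mid s)A^{(j)}(v)\ge1 .$$
So a successful recursive call returns $(u,s,v)$. Summing (10) over regular $s$ gives $\tilde Z(u)\ge Z(u)/16$, and $u$ is output. A union bound over $u$ and $s$ shows that the output is valid with probability $1-o(1)$.

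*Cost.* In one round, put $W_j=\sum_{u,s,v}a^{(j)}(u,s,v)Z(u,s,v)$. Since the perturbations have mean one, $\mathbb EW_j=8k^cD_bW$. If all subroutines succeed, the $j$th list has at most $128W_j$ elements. The round then costs at most
$$n^{O(1)}R\,Q_{m-b}\sum_{j=1}^N(1+W_j). \tag{11}$$
Here $c=\delta^4b$ and $b\ge\sqrt n$. Each of $n^{O(1)}$, $R$, $k^c$ and $D_b$ is therefore $e^{O(\delta b)}$. The expectation of (11) is at most
$$\big(\rho e^{C_1\delta}\big)^bQ_{m-b}(1+W),$$
where $C_1$ does not depend on $C_2$. With $C_2=C_1+1$, this equals $e^{-\delta b}Q_m(1+W)$.

There are at most $n^3$ rounds. Apply Markov's inequality to the sum of the bounds (11). With probability at least $0.8$, the attempt is valid and costs at most
$$10n^3e^{-\delta\sqrt n}Q_m(1+W). \tag{12}$$

*Amplification.* Run $r=50n^2$ independent attempts, giving each one MAP call in turn. Stop when $0.7r$ have finished, and output the elements that occur in a majority of these $0.7r$ lists.

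By Hoeffding's inequality, with probability at least $1-e^{-n^2}$, at least $0.7r$ attempts are valid and obey (12). At most $0.3r$ of the finished lists are then invalid, so the majority list is valid. Its cost is at most $r$ times one plus (12), which is at most $Q_m(1+W)$. ∎

Since $m_0=n^{1/2+o(1)}$ and $\delta=O((\log n)^{-1/8})$, the quantity $Q_n$ is bounded by (2). Lemmas 5 and 6 prove part 2 of Theorem 2.

### D. Unbiased sampling

We use the rejection step of Jerrum, Valiant and Vazirani [16]. The remaining bias is removed by a rare exhaustive computation, a device also used in [17].

*Proof of Theorem 2, part 1.* Attach to each prefix $u$ an independent estimate $\hat Z(u)=\mathrm{Count}(u)$, computed once, when first needed. Replace the root estimate $\hat Z(\varnothing)$ by $\max_xw(x)$ if that is larger. Then $\hat Z(\varnothing)\ge k^{-n}Z$ always. All estimates are accurate within $e^{\pm1/n}$, except with probability $2k^ne^{-n^2}$.

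A *trial* draws $x$ sequentially, choosing each next prefix with probability proportional to its estimate. It rejects if all available estimates vanish. Let $q(x)$ be the probability of the path drawn. The trial accepts with probability
$$\min\Big\{1,\ \frac{w(x)}{e^3\hat Z(\varnothing)q(x)}\Big\}.$$
Perform up to $n^2$ trials, stopping at the first acceptance. This costs $n^{O(1)}Q_n$ calls. Let $\sigma(x)$ be the overall probability of outputting $x$.

If all estimates are accurate, then $q(x)\ge e^{-2}p(x)$, so the ratio above is at most one. Each trial outputs $x$ with probability $w(x)/(e^3\hat Z(\varnothing))$. It therefore accepts with probability at least $e^{-4}$, and an accepted output has law $p$.

For arbitrary estimates, each trial outputs $x$ with probability at most $w(x)/\hat Z(\varnothing)\le k^np(x)$. Combining the two cases gives, for large $n$,
$$\sigma(x)\le\big(1+2n^2k^{2n}e^{-n^2}\big)p(x)\le(1+k^{-n})p(x),\qquad\sum_x\sigma(x)\ge1-k^{-n}.$$
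Thus the residual $p-(1-k^{-n})\sigma$ is nonnegative and has total mass at most $2k^{-n}$.

The final sampler runs the trials with probability $1-k^{-n}$. If they are skipped or give no output, it reads all of $w$ with $k^n$ calls. This determines both $p$ and $\sigma$ without further calls, and the sampler draws from the normalized residual.

The probability of reaching this last step equals the mass of the residual, so the output has law exactly $p$. The step adds at most two calls in expectation. ∎

The last step uses the fact that only MAP calls are charged, since computing $\sigma$ may be very slow. Using the trials alone, with an arbitrary output if all reject, gives total variation error $e^{-\Omega(n^2)}$ and obeys (2) on every execution.

## V. Measure concentration for perturb-max values

The concentration bounds of [1] come from functional inequalities for general Lipschitz functions of Gumbel variables. For perturb-max values, max-stability identifies the extremal distribution. Let $\mathcal A$ be a family of $N$ subsets of $[n]$, possibly overlapping, and let
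$$F=\max_x\Big\{\theta(x)+\sum_{\alpha\in\mathcal A}\gamma_\alpha(x_\alpha)\Big\},$$
where all $\gamma_\alpha(x_\alpha)$ are i.i.d. zero-mean Gumbel variables.

**Theorem 5.** *Let $G_1,\dots,G_N$ be i.i.d. zero-mean Gumbel variables. For every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\varphi(F-\mathbb EF)\le\mathbb E\varphi(G_1+\dots+G_N),$$
*with equality when $p$ is a point mass. In particular, $\operatorname{Var}F\le\pi^2N/6$. If $\bar F$ is the average of $M$ independent copies of $F$ and $z>0$, then with probability at least $1-2e^{-z}$,*
$$|\bar F-\mathbb EF|\le\pi\sqrt{\frac{Nz}{3M}}+\frac zM. \tag{13}$$

*Proof.* Number the perturbation blocks $\gamma_1,\dots,\gamma_N$, and let $\mathbb E_j$ integrate out block $j$. With the other blocks fixed, $F$ has the form $\max_y\{\vartheta(y)+\gamma_j(y)\}$. By Theorem 1, $F-\mathbb E_jF$ is a zero-mean Gumbel variable independent of the other blocks.

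The Doob increments of $F$ are $d_j=\mathbb E[F-\mathbb E_jF\mid\gamma_1,\dots,\gamma_j]$. Take the $G_j$ independent of everything else. For convex $\psi$, conditional Jensen's inequality gives
$$\mathbb E\psi\Big(\sum_{i\le j}d_i\Big)\le\mathbb E\psi\Big(\sum_{i<j}d_i+F-\mathbb E_jF\Big)=\mathbb E\psi\Big(\sum_{i<j}d_i+G_j\Big).$$
Apply this for $j=N,\dots,1$, conditionally on $G_{j+1},\dots,G_N$, with $\psi(t)=\varphi(t+G_{j+1}+\dots+G_N)$. This proves the comparison. The equality case is immediate.

For $|t|<1$, the series for $\log\Gamma(1-t)$ gives
$$\log\mathbb Ee^{tG_1}=\sum_{j\ge2}\frac{\zeta(j)t^j}j\le\frac{\pi^2}6\cdot\frac{t^2}{2(1-|t|)} .$$
If a variable $Y$ satisfies $\log\mathbb Ee^{tY}\le vt^2/(2(1-t))$ for $0<t<1$, then $\mathbb P(Y>\sqrt{2vz}+z)\le e^{-z}$ [18, Section 2.4]. Apply this to $Y=\pm M(\bar F-\mathbb EF)$ with $v=\pi^2MN/6$. ∎

The corresponding log-Sobolev bound in [1] is $\sqrt N\max\{4z/M,\sqrt{32z/M}\}$. The bound (13) is smaller for all values of the parameters, and its linear term does not depend on $N$. For unary perturbations, Theorem 5 also proves the inequality $\operatorname{Var}F\le\pi^2n/6$ that Balog et al. [5] observed experimentally.

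## VI. Conclusions

With unary perturbations, both unbiased sampling and accurate estimation of the partition function cost $\rho_k^{\,n+o(n)}$ MAP calls in the worst case. The tilted Gumbel distributions $\mu_\lambda$ account for both sides of this statement: they define the hard models and the perturbations used by the optimal algorithm.

Several questions remain open. Our $o(n)$ term is large, and we do not know whether $\rho_k^{\,n}n^{O(1)}$ calls suffice. Theorem 4 gives a lower bound at every accuracy, but we have matched it only at the two ends of the range. The optimal rate for overlapping higher-order perturbations is also unknown to us. Finally, our hard models have no graphical structure, and particular families, such as attractive spin systems, may admit much faster samplers.

## Appendix

### Proof of Lemma 5

*Crude estimates.* Let $v$ have at most $m$ free coordinates. One call gives the largest weight $M(v)$ of an extension, and $M(v)\le Z(v)\le k^nM(v)$. If $M(v)=0$ or $v$ is a full assignment, set $z(v)=M(v)$.

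Otherwise, try $t=2^{-j}k^nM(v)$ for $j=0,1,\dots,\lceil n\log_2k\rceil$. For each $t$, call List with the product weight $\mathbf 1_v/t$, and stop at the first nonempty list or the last $t$. Set $z(v)=t/128$.

If these calls succeed, the search stops with $Z(v)/2<t\le128Z(v)$, and every call made has $W\le2$. The cost is then $O(nQ)$, and
$$Z(v)/256\le z(v)\le Z(v). \tag{14}$$

*Refinement.* If $M(u)=0$, return zero. Otherwise consider the tree of extensions of $u$ in a fixed coordinate order. Give every node its own independent crude estimate, evaluated when first needed. There are at most $2k^n$ nodes, so with probability $1-o(1)$ all estimates satisfy (14) and the cost bound. Condition on such estimates, and ignore nodes with $z(v)=0$.

Start one particle at $u$. Each particle at $v$ independently produces a $\mathrm{Poisson}(z(v')/z(v))$ number of particles at each child $v'$. The expected number of particles at $v$ is $z(v)/z(u)$. By (14), the expected total is at most $256(n+1)$.

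Let $\Phi_j$ be the sum of $Z(v)/z(v)$ over the particles at depth $j$. This is a martingale starting at $Z(u)/z(u)\ge1$. Its final value is the number $Y$ of particles at leaves. Summing the variances of its increments gives
$$\operatorname{Var}Y=\sum_{v\ne u}\frac{z(v)}{z(u)}\Big(\frac{Z(v)}{z(v)}\Big)^2\le256\sum_{v\ne u}\frac{Z(v)}{z(u)}\le256^2n .$$
Thus $z(u)Y$ is unbiased for $Z(u)$ and has relative variance $O(n)$.

An average of $O(n\varepsilon^{-2})$ copies lies within $e^{\pm\varepsilon}$ of $Z(u)$ with probability at least $0.95$. By Markov's inequality, these copies use $O(n^2\varepsilon^{-2})$ particles with probability at least $0.95$. Each particle requires at most $k$ new crude estimates.

Abort and return zero after $O(n^3\varepsilon^{-2}Q)$ calls, with a sufficiently large constant. The resulting procedure is accurate with probability at least $3/4$. The median of $O(n^2)$ independent runs proves the lemma. ∎
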